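# Classifier-Free Guidance is a Universal Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which distributions classifier-free guidance (CFG) can generate from exact scores. Bradley and Nakkiran (2024) showed that the output depends on the sampler and differs from the gamma-powered distribution, and asked whether it has a tractable description. We show that, at every guidance scale $\gamma>1$, CFG can execute any randomized Boolean circuit. This happens when the unconditional distribution is one Gaussian and the conditional distribution is a well-separated mixture of polynomially many Gaussians. It also happens on discrete data, where the guided samples are valid members of the class. Moreover, one dataset can make DDIM, DDPM and finitely many other predictor-corrector samplers run different programs of our choice. Under standard complexity assumptions, it follows that guided likelihoods cannot be approximated efficiently, that no efficient test decides whether guided DDIM and DDPM agree, and that guidance cannot in general be distilled into a shallow generator.

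## 1 Introduction

Classifier-free guidance (Ho and Salimans, 2022) runs a diffusion sampler with the score
$$\gamma\nabla\log p_t(x|c)+(1-\gamma)\nabla\log p_t(x).$$
At $\gamma=1$, every standard sampler returns $p(x|c)$. Practitioners use $\gamma>1$, where the natural guess for the output is the *gamma-powered* distribution, proportional to $p(x|c)^\gamma p(x)^{1-\gamma}$.

Bradley and Nakkiran (2024) refuted this guess. They showed that guided DDIM and guided DDPM can differ from it and from each other, and they placed guided DDPM in a family of predictor-corrector samplers. They left two questions open. Can the output be described explicitly from $p(x)$ and $p(x|c)$, or does no tractable expression exist? And when do the two samplers agree?

Later work has found two kinds of description. General formulas integrate along the sampler's trajectories (Skreta et al., 2025; Jiang and Ma, 2026). Closed forms cover Gaussians and special Gaussian mixtures (Pfrommer et al., 2026). We show that the gap between the two cannot be closed, because guided trajectories can carry out arbitrary computations on very simple data.

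1. We prove that CFG with exact scores generates every efficiently samplable distribution from a polynomial-size Gaussian mixture, with bits read off as signs of coordinates. For stochastic samplers the converse also holds, so this characterizes the possible outputs.
2. We prove that any finitely many distinct guided samplers can be programmed independently by the same data. In particular, the output of guided DDPM places no constraint on that of guided DDIM.
3. We give a version in which the guided sample is exactly a data point of the requested class, and the entire output law is controlled in total variation.
4. We deduce hardness results for evaluating guided likelihoods, comparing samplers, and distilling guidance.

## 2 Preliminaries

### 2.1 Diffusion Samplers

We use the variance-exploding process. The variance-preserving process differs from it by a deterministic rescaling of space and time. A distribution with atoms $a$ and weights $w_a$ has denoiser
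$$D(x,\sigma)=\frac{\sum_a w_a\,a\,e^{-|x-a|^2/2\sigma^2}}{\sum_a w_a\,e^{-|x-a|^2/2\sigma^2}}$$
and score $(D-x)/\sigma^2$. We call the normalized weights in this average the *posterior*. Sampling runs forward in the time $\tau=-2\log\sigma$, starting from $\mathcal N(0,\sigma_{\max}^2I)$ at $\tau_0=-2\log\sigma_{\max}$.

For discrete data, the output is the limit as $\sigma\to0$, or a failure symbol if there is no limit. For a Gaussian mixture with common covariance $\sigma_{\min}^2I$, we let $D$ be the denoiser of the centers and $\sigma^2$ the total variance. Sampling then ends at $\sigma=\sigma_{\min}$.

### 2.2 Classifier-Free Guidance

Let $D_c$ and $D_\emptyset$ be the conditional and unconditional denoisers. A *guided sampler* is a pair $(K,\gamma)$ with $K\in\{0,1,2,\dots\}$ and $\gamma>1$. It runs
$$dX=\beta\big(\gamma D_c+(1-\gamma)D_\emptyset-X\big)\,d\tau+\sqrt K\,\sigma\,dB,\qquad \beta=\frac{1+K}2.\tag{1}$$
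Guided DDIM is $K=0$, and guided DDPM is $K=1$.

The predictor-corrector guidance (PCG) of Bradley and Nakkiran follows each conditional DDIM step with $K$ Langevin steps at exponent $\gamma'$. Adding the drifts and variances of these steps gives (1) with $\gamma=(1+K\gamma')/(1+K)$. Their equivalence theorem, $\gamma'=2\gamma-1$, is the case $K=1$.

### 2.3 Circuits

Circuits have values in $\{\pm1\}$ and gates of fan-in at most two, listed in topological order. Size counts inputs, gates and outputs. A circuit *generates* the law of its output on uniform inputs. A distribution is *efficiently samplable* if a polynomial-size circuit generates it. Distances between distributions are in total variation.

## 3 What CFG Can Generate

We first state the two results informally. Both are cases of Theorem 3.

**Theorem 1 (DDIM and DDPM are unrelated; informal).** *Fix $\gamma>1$ and any two efficiently samplable distributions on $\{\pm1\}^n$. There is a dataset, consisting of polynomially many points and the uniformly weighted corners of one cube, on which guided DDIM returns a corner drawn from the first distribution and guided DDPM returns a corner drawn from the second. The gamma-powered distribution equals $p(x|c)$.*

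**Theorem 2 (Gaussian mixtures suffice; informal).** *The same two distributions can be obtained as the signs of $n$ coordinates when $p(x)$ is one Gaussian and $p(x|c)$ is a well-separated mixture of polynomially many Gaussians. The gamma-powered distribution is then nearly a single Gaussian.*

Neither dataset encodes the result of any computation. Each of the polynomially many points records at most one row of one gate's truth table, and guidance chains the rows together.

## 4 CFG as a Universal Computer

### 4.1 Guidance as a Clock

As a warm-up, put the unconditional distribution at the origin and the conditional atoms at $1,\lambda,\lambda^2,\dots$ on a line, where $1<\lambda<\gamma$. At low noise, $D_c$ returns the nearest atom $\lambda^j$.

An unguided sample settles on that atom. A guided sample heads for $\gamma\lambda^j$, which lies beyond the next atom. It therefore visits the atoms in order, and its position acts as a clock. Integrating $dr=\beta(\gamma\lambda^j-r)\,d\tau$ between consecutive midpoints gives the time spent at each atom:
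$$\theta_\lambda(K,\gamma)=\frac{2}{1+K}\log\frac{2\gamma-1-1/\lambda}{2\gamma-1-\lambda}.\tag{2}$$

Samplers with different values of $\theta_\lambda$ reach a distant atom at very different noise levels, so the data can tell them apart. Call compact sets $U_1,\dots,U_k$ of guided samplers *separated* if the ranges $\theta_\lambda(U_\ell)$ lie in disjoint closed intervals, for some rational $\lambda>1$ smaller than all their guidance scales. Any single compact set is separated.

**Lemma 1.** *Any finitely many distinct guided samplers have separated neighborhoods.*

*Proof.* If two samplers share $\gamma$, their values of $\theta_\lambda$ differ for every $\lambda$. If their scales are $\gamma<\tilde\gamma$, the difference of their values is analytic on $1<\lambda<2\gamma-1$ and diverges at the right endpoint. Its zeros are therefore isolated. Choose a rational $\lambda$ that avoids these zeros for every pair, and use continuity in $\gamma$. ∎

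### 4.2 The Main Theorem

**Theorem 3 (CFG is universal).** *Fix separated sets $U_1,\dots,U_k$. There is a constant $C_\star$ with the following property. Let $\nu_1,\dots,\nu_k$ be distributions on $\{\pm1\}^n$ generated by circuits of total size $S$, and let $H\ge C_\star S$ be a power of two. Then there are two datasets in $\mathbb R^{1+d}$, with $n\le d<H$, for which the statements below hold for every $\ell$, every sampler in $U_\ell$, every $\sigma_{\max}\in[1,e^H]$, and every class probability $\delta\le\exp(-H^{C_\star})$.*

**(a) Discrete data.** *The law $p(\cdot|c)$ is a mixture of at most $H^{C_\star}$ point masses and the uniform law on the corners $\{x_s:s\in\{\pm1\}^n\}$ of a cube. It gives no mass to the origin. The law $p$ is $\delta\,p(\cdot|c)$ plus mass $1-\delta$ at the origin, where $\delta>0$. The output is within $C_\star/H$ of the law of $x_s$ with $s\sim\nu_\ell$. The gamma-powered distribution is $p(\cdot|c)$.*

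**(b) Gaussian mixtures.** *The law $p(\cdot|c)$ is a mixture of at most $H^{C_\star}$ Gaussians with covariance $\sigma_{\min}^2I$, where $H^{-C_\star}\le\sigma_{\min}\le H^{-30}$. The centers are at least $1/C_\star$ apart, and*
$$p=(1-\delta)\,\mathcal N(0,\sigma_{\min}^2I)+\delta\,p(\cdot|c),\qquad\delta\ge0.$$
*The law of $\operatorname{sign}(X^1,\dots,X^n)$ at the output is within $C_\star/H$ of $\nu_\ell$. This remains true if the guided denoiser has an adapted error whose norm stays below $H^{-C_\star}$ with probability at least $1-1/H$. The gamma-powered distribution is within $C_\star/H$ of a single Gaussian.*

*In both cases, the mixing weights of $p(\cdot|c)$ are at least $H^{-C_\star}$, and the points and centers have norm at most $H^{C_\star}$. These parameters can be computed from the circuits with $\mathrm{poly}(H)$ work and $\mathrm{polylog}(H)$ depth.*

We describe the datasets next. Appendix A proves that they work.

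### 4.3 The Construction

Coordinate $0$ is the clock. Coordinates $1,\dots,d$ are *registers*, with basis vectors $\mathbf e_i$.

**Parameters.** After relabeling the sets, choose $0<t_0<\dots<t_k$ such that $\theta_\lambda(U_\ell)\subset(t_{\ell-1},t_\ell)$ and each $e^{t_\ell/2}$ is rational. For a large constant integer $A$, put
$$h=H^{-8},\qquad \rho=H^{-9},\qquad J=A\log_2H,\qquad r_*=\lambda^J,\qquad T=t_kJ.$$

**The program.** Combine the $k$ circuits into one. Its inputs are the original random inputs, called *coins*, and $k-1$ groups of $\log_2H$ *probes*. It finds the first probe group $q$ that is not all $+1$, taking $q=k$ if there is none, and returns the output of circuit $q$.

Give each input and each gate its own register, with $n$ distinct output gates in registers $1,\dots,n$. Then $d=O(S+\log H)<H$.

**Stations.** The atoms are grouped into *stations* $j=0,1,\dots,L$, at positions
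$$r_j=\lambda^j\quad(j\le J),\qquad r_j=r_*(1+h)^{j-J}\quad(j\ge J).$$
Station $j$ has one atom $(r_j,\rho r_j\pi)$ for each of its *patterns* $\pi\in[-1,1]^d$. The stations come in the following order.

1. *Run-up.* Stations $0,\dots,J$ have the single pattern $0$.
2. *Probe.* One station has a single pattern, equal to $e^{-Jt_q/2}/r_*$ on probe group $q$ and zero elsewhere.
3. *Read.* Each input register $i$ has a station with patterns $\pm\mathbf e_i$.
4. *Gate.* Each gate, in order, has a station whose patterns are the rows of its truth table, placed in its input and output registers.
5. *Ending for (a).* One last station has the patterns $(s,0)$ for $s\in\{\pm1\}^n$. Its atoms are the corners $x_s$.
6. *Ending for (b).* Instead of the cube, there are $C_2J/h$ *hold* stations with patterns $\pm\mathbf e_i$, where $i$ cycles through $1,\dots,n$. A last station has pattern $0$. We set $\sigma_{\min}=e^{-T/2}$.

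The first atom $a_0=(1,0)$ has weight $1-\omega$, where $\omega=H^{-C_1}$. The other stations share weight $\omega$ equally, and each divides its share equally among its atoms. The integer constants $C_1,C_2$ are fixed in the proof.

**Why it works.** The heavy atom $a_0$ starts the sample near the beginning of the run-up, and guidance carries it through the stations. The probe station writes faint marks. A slow sampler arrives when the noise is low enough to read a mark, while a fast sampler sees only noise there. Each read station amplifies the sign it finds, which turns the sampler's own noise into coins. At a gate, the nearest atom is the row that agrees with the inputs already written. Moving toward that atom writes the gate's output.

### 4.4 Consequences

For these datasets, $p(x)$ and $p(x|c)$ have elementary formulas with polynomially many terms, as do their scores at all noise levels. The guided output is much harder to describe.

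**Corollary 4 (No tractable expression).** *Consider data as in Theorem 3, given by their parameters, and fix any guided sampler.*

1. *In both settings, it is $\mathsf P$-hard under $\mathsf{NC}$ reductions to distinguish $\Pr(X^1>0)\ge0.99$ from $\Pr(X^1>0)\le0.01$.*
2. *If one-way functions exist, no polynomial-time algorithm approximates within a factor $2^{n/5}$ the probability of a given output in (a), or of a given sign pattern in (b).*
3. *In setting (a), at any fixed $\gamma>1$, it is $\mathsf{SZK}$-hard to decide whether the outputs of guided DDIM and guided DDPM have distance at most $0.01$ or at least $0.99$.*

*Proof.* Apply Theorem 3 with error $0.001$.

For (1), use a circuit with hard-wired input. Evaluating such a circuit is $\mathsf P$-complete (Ladner, 1975).

For (2), one-way functions give a pseudorandom generator from $n/2$ to $n$ bits (Håstad et al., 1999). Let $\nu$ be its output law and $\hat\nu(s)$ the guided probability of $s$. The set where $\hat\nu<\nu/2$ has $\nu$-mass at most $0.002$. Thus a pseudorandom $s$ has $\hat\nu(s)\ge2^{-n/2-1}$ with probability at least $0.99$. By Markov's inequality, a uniform $s$ has $\hat\nu(s)\le100\cdot2^{-n}$ with probability at least $0.99$. The approximation would distinguish the two cases.

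For (3), deciding whether two circuits generate laws at distance at most $0.001$ or at least $0.999$ is complete for the class $\mathsf{SZK}$ of statistical zero-knowledge problems (Sahai and Vadhan, 2003). By Lemma 1, we may assign one circuit to each sampler. ∎

So far the class $c$ has been a rare addition to a fixed background. The background can be removed, and a single model can run all programs.

**Corollary 5 (Prompts are programs).** *Fix a compact set of guided samplers. For all $S$ and $n$, there is one joint distribution $p(x,c)$ in dimension $\mathrm{poly}(S)$ with the following properties.*

- *The prompt $c$ is a uniformly random pair consisting of a size-$S$ circuit with $n$ outputs and a key of polynomial length.*
- *Each $p(\cdot|c)$ is a well-separated mixture of polynomially many Gaussians.*
- *For every prompt and every sampler in the set, exact-score guidance followed by $n$ linear threshold functions determined by the key generates the circuit's distribution to within $0.01$.*

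A generator that takes $c$ and matches the law of these bits to within $1/4$ would solve circuit evaluation. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no such generator has polynomial size and polylogarithmic depth.

Finally, polynomially many sampling steps suffice, and Theorem 3(b) has a converse.

**Proposition 6 (Discretization and converse).** *Fix a guided sampler. Let $p(\cdot|c)$ and $p$ be mixtures of at most $M$ Gaussians in dimension at most $M$, with centers of norm at most $M$ and common covariance $\sigma_{\min}^2I$. Assume $1/M\le\sigma_{\min}\le1/2$ and $1\le\sigma_{\max}\le e^M$.*

1. *Freezing the guided denoiser on each of $\mathrm{poly}(M)$ equal time steps creates an error that stays below $1/M$ with probability at least $1-1/M$.*
2. *If $K\ge1$ and all weights are at least $e^{-M}$, the law of the output's signs is within $1/M$ of a law generated by a circuit of size $\mathrm{poly}(M)$.*

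Appendix B proves Corollary 5 and Proposition 6.

## 5 Discussion and Related Works

### 5.1 Understanding CFG: The Computational Picture

**Descriptions of the output.** Wu et al. (2024), Chidambaram et al. (2024) and Pavasovic et al. (2025) study guidance on mixtures and identify effects such as overshoot and loss of diversity. The closest setting to ours is that of Pfrommer et al. (2026), who guide a Gaussian mixture against a single Gaussian. When the centers lie on a common sphere, they express the guided ODE's output as a reweighted mixture with centers scaled by $\gamma$, fully explicitly in one dimension. Our clock is driven by this known overshoot. Theorem 3(b) with $\delta=0$ shows that their model becomes universal once the centers may have different norms.

For general data, Li and Jiao (2025) and Azangulov et al. (2025) prove guarantees on classifier confidence, and the latter also prove that guided DDPM stays in the class's support. Theorem 3(a) shows how much freedom remains inside that support.

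**Computation in diffusion models.** Liu (2025) shows that unguided diffusion with exact constant-depth score networks solves only problems in $\mathsf{TC}^0$. Liu also constructs a Turing-complete diffusion whose drift is not required to be the score of any noising process. In our construction both scores are exact, and in (b) each denoiser is a single softmax layer. The extra power comes entirely from combining them with $\gamma>1$.

Gupta et al. (2024) and Moitra et al. (2026) prove that certain posterior or tilted *targets* are hard to sample. Our tilted targets are trivial, and the complexity lies in what the sampler returns.

**Borrowed ideas.** Sequencing gates with a clock in an autonomous system goes back to Feynman (1985). We also use the views of a low-noise denoiser as a projection (Permenter and Yuan, 2024) and of a softmax layer as an associative memory (Ramsauer et al., 2021).

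**Does guidance simplify?** Bradley and Nakkiran suggest that guidance may help generalization by making the family of outputs simpler. This cannot hold without assumptions on the data. On Gaussian mixtures, passing from $\gamma=1$ to any $\gamma>1$ enlarges the family of sign distributions from small mixtures of product laws to all efficiently samplable laws.

### 5.2 Open Questions and Limitations

These are worst-case results with large polynomial exponents. They do not explain why guidance improves natural images, and they leave room for sufficient conditions under which the samplers agree. In setting (b), guided samples can lie many standard deviations from every center. Setting (a) does not have this feature.

Each individual prompt in our constructions is exponentially unlikely, as a long text prompt would be. Some rarity is needed in (a). Azangulov et al. (2025) bound the relative entropy between guided and unguided DDPM by $O((\gamma-1)\log(1/p(c)))$, while selecting one corner of the cube costs $\Omega(n)$. We do not know how much guided DDIM can compute for balanced classes at a fixed scale, or whether trained models use this mechanism.

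## 6 Conclusion

Guidance pulls a sample past the data point that attracts it. Repeating this overshoot lets the sample visit data points in order and combine what they encode, which is enough to run any circuit. Different samplers make the trip at different speeds and can therefore be given unrelated outputs. A tractable theory of what CFG generates needs assumptions beyond exact scores, Gaussian components and separation.

## A Proof of Theorem 3

Fix a sampler in $U_\ell$ and write $\theta=\theta_\lambda(K,\gamma)$. Positive constants $C,\kappa$, and those implicit in $O(\cdot)$, depend only on the sets $U_q$, on $\lambda$ and on the thresholds $t_q$. They do not depend on $A$. We choose $A$ large in terms of them, and then $C_\star$, and hence $H$, large in terms of $A$. The degree of $\mathrm{poly}(H)$ may depend on $A$.

Put $\tau_1=60\log H<T$, so that $\sigma\le H^{-30}$ after $\tau_1$. We have $\tau_0\le0$ and $T-\tau_0\le3H$. Every atom has norm at most $\mathrm{poly}(H)$ and weight at least $e^{-2H}$.

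Call a quantity *negligible* if it is $O(e^{-H})$. Atoms of total posterior mass at most $e^{-2H}$ have a negligible effect on the denoiser. Up to time $T$, negligible quantities are smaller than $\sigma H^{-30}$.

### A.1 Separating Signal from Noise

Write $D=D_c(X,\sigma)$, and let $\eta$ be the posterior probability of the class $c$. The background is centered at the origin, so $D_\emptyset=\eta D$. The guided denoiser is therefore $gD$, where
$$g=\gamma-(\gamma-1)\eta\in[1,\gamma].$$
Let $\epsilon_\tau$ be the denoiser error in (b), and zero in (a). Decompose $X=V+E+\sigma Z$, where $V=E=0$ at time $\tau_0$ and
$$\dot V=\beta(gD-V),\qquad \dot E=\beta(\epsilon-E),\qquad dZ=-\tfrac K2Z\,d\tau+\sqrt K\,dB.\tag{3}$$
The coordinates of $Z$ are independent stationary processes with standard Gaussian marginals. They are constant in time if $K=0$.

Write $V=(r,v)$. Since $V$ is a nonnegative combination of atoms with total coefficient at most $\gamma$,
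$$0\le r\le\gamma r_L,\qquad |v|_\infty\le\rho r.\tag{4}$$

Let $\zeta=C_0\sqrt{\log H}$, and let $G$ be the event that, at all times,
$$|Z_\tau|_\infty\le\zeta\big(1+(\tau-T)_+\big),\qquad|\epsilon_\tau|\le e^{-T}.$$
The maximum of $|Z^i|$ over a unit interval has a sub-Gaussian tail. A union bound therefore gives $\Pr(G^c)\le2/H$ for a suitable $C_0$. On $G$,
$$|X-V|\le H\sigma\quad(\tau\le T),\qquad |X-V|\le H^{-29}\quad(\tau\ge\tau_1).\tag{5}$$
For $\tau\le T$, we also have on $G$ that
$$\eta\le2\delta\max_ae^{\langle a,X\rangle/\sigma^2}\le\delta e^{\mathrm{poly}(H)}\le e^{-2H}.$$
Thus $(\gamma-g)D$ is negligible up to time $T$. All pathwise statements below are made on $G$.

### A.2 The Launch

Let $D_{\rm ax}$ be the denoiser of the run-up stations alone. It depends only on $X^0$ and $\sigma$.

**Lemma 2.**

1. *For $\tau\le0$, both $D$ and $D_{\rm ax}$ are within $\sigma H^{-5}$ of $a_0$, and $|v|\le C\sigma H^{-4}$.*
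2. *For $0\le\tau\le\tau_1$, we have $|V|,|X|\le H^C$, and the stations beyond $J$ have posterior mass at most $e^{-H^2}$.*
3. *$r(\tau_1)\ge1$.*

*Proof.* (1) Here $\sigma\ge1$. As long as $|V|\le(\gamma+1)\sigma$, we have $|X-a_0|_\infty\le2\zeta\sigma$. Every atom $a\ne a_0$ satisfies $|a-a_0|_1\le2|a-a_0|$, because its clock coordinate dominates. With $y=|a-a_0|/\sigma$, its posterior weight relative to that of $a_0$ is at most $2w_ae^{4\zeta y-y^2/2}$. Hence
$$|D-a_0|\le2\omega\sigma\sup_{y\ge0}ye^{4\zeta y-y^2/2}\le2\omega\sigma e^{(4\zeta+1)^2/2}\le\sigma H^{-5}.$$
The last inequality fixes $C_1$. The same bound holds for $D_{\rm ax}$.

Since $\beta\ge1/2$, we have $e^{-\beta(\tau-u)}\sigma_u\le\sigma_\tau$ for $u\le\tau$. Integrating (3) gives $|v|\le C\sigma H^{-4}$ and
$$|V|\le\gamma+C\sigma H^{-4}<(\gamma+1)\sigma.$$
By continuity, the assumed bound never fails before time $0$.

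(2) The posterior minimizes $\mathbb E_{a\sim\pi}|X-a|^2/2\sigma^2+\mathrm{KL}(\pi\|w)$ over distributions $\pi$. Comparing it with the point mass at $a_0$ gives $|D-X|\le|X-a_0|+2\sigma$. By (5), $|D|\le2|V|+3H$. Grönwall's inequality on $[0,\tau_1]$ now gives $|V|,|X|\le H^C$.

Take $A$ large enough that $r_*\ge4H^C+H^2$. Every atom $a$ beyond station $J$ then has $|X-a|^2-|X-a_0|^2\ge r_*^2/4$, which gives the bound on the mass.

(3) Always $D^0\ge1$. Thus $r(\tau_1)\ge(\gamma-e^{-H})(1-e^{-\beta\tau_1})\ge1$. ∎

### A.3 The Clock

Let $m_j=(r_j+r_{j+1})/2$. The *core* of station $j$ is
$$I_j=[\,m_{j-1}+hr_j/8,\ m_j-hr_j/8\,],$$
except that $I_0$ starts at $1$ and $I_L$ ends at $\gamma r_L$. Each core has length at least $hr_j/2$. If $r\in I_j$, call station $j$ *active*. If $r$ lies between $I_j$ and $I_{j+1}$, call both stations active.

**Lemma 3.** *Suppose $\tau\ge\tau_1$ and $r\ge1$. For each atom $a$ of an inactive station, some active atom $a'$ satisfies*
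$$|X-a|^2-|X-a'|^2\ge\kappa h^2r^2.$$
*In particular, inactive stations have posterior mass at most $e^{-H^2}$.*

*Proof.* Let $a$ belong to station $i$, and let $a'$ belong to the active station $j$ closest to $i$. Then $r$ is on the side of $r_j$ of the midpoint $(r_i+r_j)/2$, at distance at least $hr_j/8$ from it. Therefore
$$(r-r_i)^2-(r-r_j)^2\ge\tfrac14hr_j|r_i-r_j|,\qquad |r_i-r_j|\ge\tfrac12hr_j.$$
By (4), the registers contribute at most $d\rho^2(r+r_j)^2\le Ch^2r_j^2/H$ to $|V-a'|^2$. Their contribution to $|V-a|^2$ is nonnegative.

Also $|a-a'|\le2|r_i-r_j|$. By (5), replacing $V$ with $X$ changes the difference of squared distances by at most $4H^{-29}|r_i-r_j|$. Both corrections are of lower order, which proves the first claim. The second follows because $h^2/\sigma^2\ge H^{44}$ and all weights are at least $e^{-2H}$. ∎

Define the stopping times
$$\tau_*=T\wedge\inf\{\tau\ge\tau_1:X^0_\tau\ge r_*\},\qquad\tau_{\rm end}=T\wedge\inf\{\tau\ge\tau_1:r\ge r_L\}.$$

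**Lemma 4.** *On $[\tau_1,\tau_{\rm end}]$ we have $\kappa\le\frac{d}{d\tau}\log r\le C$. Moreover,*
$$\tau_*=J\theta+O(\log H)<T-1,\qquad r(\tau_*)\in I_J,\qquad|v(\tau_*)|\le C\sigma_{\tau_*}H^{-4}.$$

*Proof.* While $1\le r\le r_L$, Lemma 3 puts $D^0$ in $[r/\lambda,\lambda r]$, up to a negligible error. The first claim follows from (3) and $\gamma>\lambda$.

For $1\le j<J$, the clock satisfies $\dot r=\beta(\gamma\lambda^j-r)$ in $I_j$, again up to a negligible error. Each gap between cores takes time $O(h)$. By (2), passing from $m_{j-1}$ to $m_j$ takes time $\theta+O(h)$.

By Lemma 2, there are $J-O(\log H)$ such passages between time $\tau_1$ and position $r_*$. Together with (5), this gives the estimate for $\tau_*$ and $|r(\tau_*)-r_*|\le H^{-29}$. Here $J\theta+O(\log H)<T-1$ for large $A$, since $t_k-\theta\ge\kappa$.

On $[0,\tau_*]$, the register coordinates of $D$ are negligible by Lemmas 2 and 3. The contribution of $v(0)$ decays at least as fast as $\sigma$, which gives the last claim. ∎

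There are $d+1\le H$ probe, read and gate stations. By Lemma 4, all of them are passed within a window $W=[\tau_*,\tau_*+CH^{-7}]$. In (a), the clock also reaches $r_L$ within $W$. In (b), we choose $C_2$ so large that $r_L>2r_*e^{CT}$. Then $\tau_{\rm end}=T$.

### A.4 The Coins

The arrival time $\tau_*$ can depend on the register noise. We must check that this does not bias the coins. Let $z_i=\operatorname{sign}Z^i_{\tau_*}$ for $1\le i\le d$.

**Lemma 5.** *The law of $z$ is within $C/H$ of uniform. With probability at least $1-C/H$,*
$$z_iZ^i_\tau\ge H^{-2}\qquad\text{for all }1\le i\le d\text{ and }\tau\in W.\tag{6}$$

*Proof.* We first show that $(Z^1,\dots,Z^d)_{\tau_*}$ is within $C/H$ of a standard Gaussian. This is immediate if $K=0$.

For $K\ge1$, put $f=gD^0+\epsilon^0-\gamma D^0_{\rm ax}$. On $G$, Lemmas 2–4 give $|f|\le\sigma H^{-4}$ up to time $\tau_*$. Define
$$d\tilde B=dB^0+\frac{\beta f}{\sqrt K\sigma}\,\mathbf 1\{|f|\le\sigma H^{-4}\}\,d\tau.$$
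By Girsanov's theorem, $(\tilde B,B^1,\dots,B^d)$ is a Brownian motion on $[\tau_0,T]$ under a measure $Q$ with the same initial law. The original measure has relative entropy $O(H^{-7})$ with respect to $Q$.

Let $\tilde X$ be the strong solution of
$$d\tilde X=\beta\big(\gamma D^0_{\rm ax}(\tilde X,\sigma)-\tilde X\big)\,d\tau+\sqrt K\sigma\,d\tilde B,\qquad\tilde X_{\tau_0}=X^0_{\tau_0}.$$
Define $\tilde\tau$ from $\tilde X$ as $\tau_*$ was defined from $X^0$. Under $Q$, the time $\tilde\tau$ is independent of the process $(Z^1,\dots,Z^d)$. The value of that process at $\tilde\tau$ is therefore standard Gaussian.

The drift above is Lipschitz. On $G$, pathwise uniqueness gives $\tilde X=X^0$ up to $\tau_*$, and hence $\tilde\tau=\tau_*$. Pinsker's inequality proves the claim.

It follows that $z$ is nearly uniform and that $\min_i|Z^i_{\tau_*}|\ge2H^{-2}$ with probability at least $1-C/H$. On $G$, the drift moves each $Z^i$ by $O(\zeta H^{-7})$ during $W$. By Doob's inequality, the Brownian term moves it by more than $H^{-2}/2$ with probability $O(H^{-3})$. A union bound gives (6). ∎

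### A.5 The Gates

From now on, assume (6) as well as $G$. Assign an *intended value* $s_i$ to every register:

- Probes in groups $q<\ell$ have $s_i=+1$.
- All other inputs have $s_i=z_i$.
- Gates have the values obtained by evaluating the circuit on these inputs.

Except with probability $O(1/H)$, the circuit selects index $\ell$. By Lemma 5, the law of $(s_1,\dots,s_n)$ is thus within $C/H$ of $\nu_\ell$.

Every read, gate, hold or cube station has exactly one pattern that agrees with the intended values on its support. Call its atom *correct*, and the other atoms of that station *incorrect*.

**Lemma 6.** *Throughout $[\tau_*,\tau_{\rm end}]$, incorrect atoms have posterior mass less than $e^{-2H}$. At time $\tau_{\rm end}$, both $s_iv^i$ and $s_iX^i$ are at least $\kappa\rho hr$ for every $i\le n$.*

*Proof.* The mass bound holds at $\tau_*$ by Lemma 3. Let $\tau^\dagger$ be the first time it fails, or $\tau_{\rm end}$ if it never does. On $[\tau_*,\tau^\dagger]$, use the linearity of (3) to write
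$$v=v_{\rm cor}+v_{\rm pro}+v_{\rm rest}.$$
The first two terms start at zero and are driven by the correct atoms and the probe atom, respectively. The third contains the initial value and the contribution of incorrect atoms. Thus $s_iv^i_{\rm cor}\ge0$, $v^i_{\rm pro}\ge0$ and $|v_{\rm rest}+E|\le C\sigma H^{-4}$.

*The probe.* The probe station is active for time $O(h)$, and crossing its core takes time at least $\kappa h$. Afterwards, within $W$, a register $i$ in group $q$ has $v^i_{\rm pro}$ between two constant multiples of $\rho he^{-Jt_q/2}$. By Lemma 4,
$$\log\big(v^i_{\rm pro}/\sigma\big)=\tfrac12J(\theta-t_q)+O(\log H).$$
For large $A$, this gives $v^i_{\rm pro}\ge H\sigma$ if $q<\ell$, and $v^i_{\rm pro}\le\sigma H^{-3}$ if $q\ge\ell$. Registers that are not probes have $v^i_{\rm pro}=0$. Combining this with (6), whenever a read station is active,
$$s_iX^i\ge\tfrac12\sigma H^{-2}\qquad\text{for every input register }i.\tag{7}$$

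*Writing.* Suppose the clock crosses the core of a station $j$ whose correct pattern involves register $i$. This takes time at least $\kappa h$, during which the correct atom has posterior mass at least $1/2$. At the exit, $s_iv^i_{\rm cor}\ge\kappa\rho hr_j$.

This quantity decays at rate at most $\beta$, and the clock doubles within time $C$. As long as $r\le2r_j$, we therefore have
$$s_iv^i\ge\kappa\rho hr,\qquad s_iX^i\ge\kappa\rho hr.\tag{8}$$
Here we used that the probe and noise terms, of size $O(\rho h+H\sigma)$, are much smaller than $\rho hr_*$.

The clock grows by less than a factor of two over any $3H$ consecutive stations beyond $J$. Hence (8) holds for the inputs of every active gate. It also holds for all output registers once the gates are passed, since in (b) the hold stations rewrite each one every $n$ stations.

*Reading.* Let $a^+$ be the correct atom of an active station $j$, and let $a$ be an incorrect atom of that station. They have equal norms and weights, so their log posterior ratio is
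$$\frac{\langle X,a^+-a\rangle}{\sigma^2}=\frac{2\rho r_j}{\sigma^2}\sum_{i:\,a^i\ne(a^+)^i}s_iX^i.$$
The sum is at least $\sigma H^{-2}/2$ in every case:

- At a read station, this is (7).
- At a gate, an incorrect row differs from the correct row in some input, which satisfies (8). The output register contributes at least $-2H\sigma$.
- At a hold or cube station, every term satisfies (8).

The log ratio is therefore at least $\rho H^{-2}/\sigma\ge H^{19}$. Adding the inactive stations, the incorrect mass at $\tau^\dagger$ is at most $2^{H+1}e^{-H^{19}}+e^{-H^2}<e^{-2H}$. By continuity the mass bound never fails, and (8) gives the last claim. ∎

### A.6 The Two Endings

**Discrete data.** Write $s=(s_1,\dots,s_n)$. At time $\tau_{\rm end}$ we have $r=r_L$, and $b=\min_{i\le n}s_iv^i$ lies in $[\kappa\rho hr_L,\rho r_L]$. Consider the region
$$r\ge(1-h/8)r_L,\qquad s_iv^i\ge b/2\quad(i\le n).$$
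In this region only the cube is active. Every atom $a\ne x_s$ satisfies
$$|X-a|^2-|X-x_s|^2\ge H^{-26}.$$
For other stations this follows from Lemma 3. For other corners, the difference is at least $4\rho r_L\min_{i\le n}s_iX^i$, and we apply (5). Consequently
$$|D-x_s|\le\mathrm{poly}(H)\,e^{2H}\exp\big(-H^{-26}/2\sigma^2\big),$$
which is negligible and tends to zero as $\sigma\to0$.

Since $g\ge1$, the velocity in (3) points strictly inward on the boundary of the region. The trajectory therefore stays there forever, including after time $T$.

In the region, $\langle x_s,X\rangle-|x_s|^2/2\ge r_L^2/4$. Since $\delta>0$, it follows that $\eta\to1$ and $g\to1$. Thus $V\to x_s$. On $G$ we also have $\sigma Z\to0$, so the output is exactly $x_s$.

The classifier $p(c|x)$ takes only the values $0$ and $1$, so raising it to the power $\gamma$ changes nothing. This proves (a).

**Gaussian mixtures.** Here $\tau_{\rm end}=T$ is the output time, and Lemma 6 gives $\operatorname{sign}X^i_T=s_i$ for $i\le n$.

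To identify the gamma-powered distribution, let $\varphi$ be the density of $\mathcal N(0,\sigma_{\min}^2I)$. Write $p(\cdot|c)=\varphi F$, where $F=\sum_af_a$ and
$$f_a(x)=w_ae^{(\langle a,x\rangle-|a|^2/2)/\sigma_{\min}^2},\qquad\|f_a\|_{L^\gamma(\varphi)}=w_ae^{(\gamma-1)|a|^2/2\sigma_{\min}^2}.$$
The last atom $a_L$ has norm $r_L$, and all others have norm at most $(1-h/2)r_L$. Minkowski's inequality gives $\|F\|_\gamma\le(1+e^{-H})\|f_{a_L}\|_\gamma$. Since $F\ge f_{a_L}$, the law proportional to $\varphi F^\gamma$ is negligibly far from the law proportional to $\varphi f_{a_L}^\gamma$, which is $\mathcal N(\gamma a_L,\sigma_{\min}^2I)$.

The gamma-powered density has the additional factor $(1+\delta F/(1-\delta))^{1-\gamma}\le1$. This factor is negligibly far from $1$ on a ball of radius $\mathrm{poly}(H)$ that carries all but negligible mass. This proves (b).

The bounds on sizes, weights and separation follow directly from the construction. All parameters are obtained from the gate list by rational arithmetic and powering, which take polylogarithmic depth. ∎

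## B Additional Proofs

### B.1 Proof of Corollary 5

Apply Theorem 3(b) to each circuit, with $k=1$, $\delta=0$ and a common $H=O(S)$ large enough to give error $0.01$. Pad all mixtures to a common dimension $1+d$. Let $R=\mathrm{poly}(H)$ bound the norms of their centers.

A key is an array $\chi\in\{\pm1\}^{(1+d)\times m}$. It defines an isometric embedding
$$(O_\chi a)_{ij}=\chi_{ij}a^i/\sqrt m.$$
Let $p(\cdot|c)$ be the circuit's mixture with centers $O_\chi a$ and covariance $\sigma_{\min}^2I$. Let $p$ be the average over prompts.

Given a noisy observation $x$, the circuit and the atom $a$, the entries of the key are independent. The posterior mean of coordinate $(i,j)$ of the center is
$$\frac{a^i}{\sqrt m}\tanh\frac{a^ix_{ij}}{\sqrt m\,\sigma^2}.$$
Averaging over circuits and atoms gives $|D_\emptyset(x,\sigma)|\le R^2|x|/(m\sigma^2)$.

The guided denoiser has norm at most $2\gamma R$. By the noise bound of Section A.1, with probability at least $1-1/H$ the whole trajectory satisfies
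$$|X|\le2\gamma R+C\sigma\sqrt{Hm\log(Hm)}.$$
For a sufficiently large $m=\mathrm{poly}(H)$, this gives $(\gamma-1)|D_\emptyset|\le H^{-C_\star}$ throughout.

The projection $O_\chi^\top X$ therefore follows the sampler of Theorem 3(b), with the admissible error $(1-\gamma)O_\chi^\top D_\emptyset$. The signs of its output registers are the required threshold functions. ∎

### B.2 Proof of Proposition 6

Freeze the guided denoiser on steps of length $\Delta$. Write the resulting process as $X=V+\sigma Z$, with $Z$ as in (3). Both $|V|$ and $|\dot V|$ are $O(M)$.

Each denoiser is a softmax average of centers, with logits
$$\log w_a+\langle a,Z\rangle/\sigma+\big(\langle a,V\rangle-|a|^2/2\big)/\sigma^2.$$
The average is $2M$-Lipschitz in the maximum norm of the logits. The largest change in the logits during one step has $L^4$ norm at most $\mathrm{poly}(M)\sqrt\Delta$. Thus the freezing error satisfies
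$$\mathbb E\sup_{\text{one step}}|\epsilon|^4\le\mathrm{poly}(M)\,\Delta^2.$$
There are $O(M/\Delta)$ steps. Markov's inequality and a union bound prove (1) for a suitable $\Delta=1/\mathrm{poly}(M)$.

If $K\ge1$, Girsanov's theorem bounds the relative entropy of the frozen process with respect to the exact one by
$$\frac{\beta^2}{2K}\,\mathbb E\int\frac{|\epsilon|^2}{\sigma^2}\,d\tau\le\mathrm{poly}(M)\,\Delta.$$
It therefore suffices to simulate the frozen chain. It has polynomially many steps, each an explicit map of the state and a Gaussian vector with Lipschitz constant at most $e^{\mathrm{poly}(M)}$. Polynomially many random bits and bits of precision reproduce its final state to within $e^{-M}$, except with exponentially small probability.

The last step adds independent Gaussian noise of standard deviation at least $1/\mathrm{poly}(M)$. Rounding thus changes a sign with exponentially small probability. This proves (2). ∎
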